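\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Learning Trigonometric Polynomials from $(1+\eps)D$ Random Samples and an Exponential Inequality for Monotone Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study trigonometric polynomials with $D$ prescribed frequencies, sampled at $(1+\eps)D$ independent uniform points. For every set of frequencies, in any number of variables, we show that the condition number of the sampling matrix is at most $\exp(C_\eps\ln^5D)$ with high probability. Hence an essentially minimal number of random samples, known to polylogarithmically many digits, suffices to learn the polynomial. The exponent $5$ cannot be replaced by a number below $1$. No such bound holds for general bounded orthonormal systems, for which the matrix may be singular until about $D\ln D$ samples are taken. We also prove an exponential inequality for monotone matrix-valued functions of independent random variables, on which the argument rests.
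\end{abstract}

\section{Introduction}

Let $U$ be the $n\times D$ matrix obtained by evaluating $D$ distinct characters of the torus $\T^d$ at $n$ independent uniform points. Two facts are known for every choice of the characters. Bass and Gr\"ochenig \cite{BG} showed that $U^*U$ is almost surely invertible once $n\ge D$. Gr\"ochenig, P\"otscher and Rauhut \cite{GPR} showed that its condition number is bounded, with high probability, once $n\ge CD\ln D$.

The effectivity problem posed in \cite{GPR} asks how many samples are needed to bring the condition number below a given threshold. For a constant threshold the order $D\ln D$ cannot be improved. This leaves the range between $D$ and $D\ln D$, in which the samples determine the polynomial but the matrix Chernoff inequality gives no information. To our knowledge, the estimates available for an arbitrary spectrum and $n=O(D)$ are exponential in $D$. They do not exclude that every sample has to be known to about $D$ digits.

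Our main result (Theorem~\ref{main}) is that for $n\ge(1+\eps)D$, with probability at least $1-\delta$,
\[
\lambda_{\min}(U^*U)\ge\exp\big(-C\eps^{-9}\ln^5(2D/\delta)\big).
\]
We point out three features of this estimate.

(i) The constant $C$ is absolute. Nothing is assumed about the number of variables, the size of the frequencies, or their additive structure.

(ii) It solves the effectivity problem, with the exact leading constant, for all thresholds $\kappa$ with $\ln\kappa/\ln^5D\to\infty$. The answer is $(1+o(1))D$. In contrast, no constant multiple of $D$ suffices if $\ln\kappa/\ln D\to0$. We do not close the gap between the exponents $1$ and $5$.

(iii) It is false for the characters of a finite group. The proof must therefore use more than orthogonality and boundedness.

Section~\ref{s2} reviews the known results and gives the lower bound. Section~\ref{s3} contains an exponential inequality for monotone matrix functions, which applies to arbitrary matrices with independent rows. It implies that a function which is small on the sample has few degrees of freedom on any fixed set of points. In Section~\ref{s4} we combine this with a Tur\'an-type lemma along arithmetic progressions. This controls the translation operators, and through them the Fourier coefficients.

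\textbf{Notation.} We write $\T=\mathbb R/\mathbb Z$. The symbol $|\cdot|$ stands for the cardinality of a finite set or the Lebesgue measure of a measurable set, and $\|\cdot\|_2$ for the norm of $L^2(\T^d)$. For hermitian matrices, $A\le B$ means that $B-A$ is nonnegative definite, and the condition number of $A$ is $\lambda_{\max}(A)/\lambda_{\min}(A)$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Random Sampling with an Arbitrary Spectrum}\label{s2}

Let $\Gamma\subset\mathbb Z^d$ have $D$ elements, and let $u(x)=(e^{2\pi ik\cdot x})_{k\in\Gamma}$, a row vector. The space $\cP_\Gamma$ consists of the functions
\[
f(x)=u(x)a=\sum_{k\in\Gamma}a_ke^{2\pi ik\cdot x},\qquad a\in\mathbb C^\Gamma .
\]
Let $x_1,\dots,x_n$ be independent and uniform on $\T^d$, and let $U$ be the matrix with rows $u(x_t)$. If the values $f(x_t)$ are observed with errors $\eta_t$, then the least squares estimate $\tilde f$ satisfies
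\begin{equation}\label{ls}
\|\tilde f-f\|_2^2\le\lambda_{\min}(U^*U)^{-1}\sum_{t=1}^n|\eta_t|^2 .
\end{equation}
Since $n\le\lambda_{\max}(U^*U)\le nD$, the main issue is the smallest eigenvalue. The following is part of \cite[Theorem 4.1]{GPR}; see also \cite{Ru,Tr}.

\begin{Theorem}
Let $0<\eta,\delta<1$. If $n\ge C\eta^{-2}D\ln(2D/\delta)$, then with probability at least $1-\delta$ the condition number of $U^*U$ is at most $(1+\eta)/(1-\eta)$.
\end{Theorem}

For smaller $n$ the known results need more information. A linear number of points suffices if the points may be adapted to $\Gamma$ \cite{BSS}. It also suffices if $\cP_\Gamma$ satisfies a small-ball or moment condition with constants independent of $D$ \cite{KM,Ti}, which fails already for $\Gamma=\{0,\dots,D-1\}$. Deterministic estimates for Fourier matrices, such as \cite{KNS,Li}, concern frequencies that fill a cube or a ball. For arbitrary $\Gamma\subset\mathbb Z$, Nazarov's form of Tur\'an's lemma \cite{Na} shows that $|f|\ge e^{-CD}\|f\|_2$ on half of the circle. The small-ball method then gives a condition number $e^{O(D)}$ for $n=CD$.

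Some oversampling is necessary for a bound like ours. For $\Gamma=\{0,\dots,D-1\}$ and $n=D$, Tucci and Whiting \cite[Theorem 7]{TW} showed that the condition number exceeds $e^{c\sqrt D}$ with probability bounded away from zero. Some growth in $D$ also remains at every constant oversampling rate. This follows from the familiar argument with the largest gap, which we include for comparison.

\begin{proposition}\label{lower}
Let $\Gamma=\{0,\dots,D-1\}$ and $n\ge D$. With probability tending to one as $D\to\infty$, the condition number of $U^*U$ is at least $n^{D/(4n)}/(C\ln n)$.
\end{proposition}

\begin{proof}
Divide $\T$ into $m=\lceil 2n/\ln n\rceil$ equal arcs. For large $n$ each arc is empty with probability at least $n^{-0.6}$, and these events are negatively correlated. By the inequalities of Chebyshev and Chernoff, with probability tending to one some arc is empty and no arc contains more than $C\ln n$ points. Translate the center of an empty arc to $0$ and put
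\[
f(x)=\Big(\frac1{2m}\sum_{k=0}^{2m-1}e^{2\pi ikx}\Big)^j,\qquad j=\Big\lfloor\frac D{2m}\Big\rfloor\ge\frac{D\ln n}{5n}-1 .
\]
We may assume $j\ge1$, since otherwise the claim is trivial. Then $f\in\cP_\Gamma$, $\|f\|_2^2\ge|f(0)|^2/D=1/D$, and $|f(x)|\le(4m|x|)^{-j}$ for $|x|\le1/2$. Summing over the arcs gives $\sum_t|f(x_t)|^2\le C4^{-j}\ln n$. As $\lambda_{\max}(U^*U)\ge D$, the condition number is at least $4^j/(C\ln n)$.
\end{proof}

\begin{remark}
Replace $\T^d$ by a finite abelian group of order $D$, and $\Gamma$ by its dual group. Then $U^*U$ is invertible only if every element of the group has been sampled, which takes about $D\ln D$ samples.
\end{remark}

\section{Exponential Inequalities for Monotone Matrix Functions}\label{s3}

Nothing in this section depends on the trigonometric system.

\subsection{The General Case}

The matrices that we need to control are not sums of independent terms. They do, however, decrease by a bounded amount whenever a point is added to the sample. This is enough for an upper tail bound, provided the mean is computed for a slightly smaller sample.

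\begin{Theorem}\label{mono}
Let $x_1,\dots,x_n$ be independent, not necessarily identically distributed. For $S\subset[n]=\{1,\dots,n\}$ let $F_S$ be a bounded measurable function of $(x_t)_{t\in S}$ with values in the hermitian $p\times p$ matrices. Assume that
\[
0\le F_S-F_{S\cup\{t\}}\le I\qquad\text{for all }S\text{ and }t .
\]
Let $0<s\le1$, and let $S$ be a random set, independent of the $x_t$, which omits each index independently with probability $s$. Then
\[
\E\tr\exp(sF_{[n]})\le\tr\exp(s\,\E F_S).
\]
In particular, for every $y>0$, with probability at least $1-pe^{-y}$,
\[
\lambda_{\max}(F_{[n]})\le\lambda_{\max}(\E F_S)+y/s .
\]
\end{Theorem}

\begin{proof}
Put $S_t=S\cup\{1,\dots,t\}$ and
\[
M_t=\E[F_{S_t}\mid x_1,\dots,x_t],\qquad B_t=\E[F_{S_t\setminus\{t\}}\mid x_1,\dots,x_{t-1}].
\]
Then $M_0=\E F_S$, $M_n=F_{[n]}$, and $\Delta_t=B_t-M_t$ satisfies $0\le\Delta_t\le I$. Write $\E_t$ for integration over $x_t$. Distinguishing whether or not $t\in S$, we get
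\[
M_{t-1}=sB_t+(1-s)\E_tM_t=B_t-(1-s)\E_t\Delta_t .
\]
Since $e^{-sz}\le1-s(1-s)z$ on $[0,1]$, we have
\[
\ln\E_te^{-s\Delta_t}\le\E_te^{-s\Delta_t}-I\le-s(1-s)\E_t\Delta_t .
\]
We use the following consequence of Lieb's concavity theorem \cite[Corollary 3.3]{Tr}: \emph{if $B$ is a fixed and $A$ a bounded random hermitian matrix, then $\E\tr e^{B+A}\le\tr\exp(B+\ln\E e^A)$.} Together with the monotonicity of the trace exponential it gives $\E_t\tr e^{sM_t}\le\tr e^{sM_{t-1}}$. Iteration proves the first claim, and Markov's inequality the second.
\end{proof}

\subsubsection{Comparison with Other Results}

For scalar functions of Bernoulli variables, an inequality of this type was proved by Alon et al.\ \cite[Theorem 3]{Al} with the entropy method. They call it a bicriterion concentration inequality. Theorem~\ref{mono} is a matrix version, and its proof uses Lieb's theorem in the manner of Tropp \cite{Tr}. The bounded differences inequality would give deviations of order $\sqrt n$, whereas we need deviations of order $\ln D$.

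\subsection{Application to Leverage Matrices}

Let $u$ be any measurable row vector function on a probability space $(\Omega,dx)$, and fix $\mu>0$. For a finite sequence of points $Y$, let $U_Y$ be the matrix with rows $u(y)$, $y\in Y$, and put
\[
G_Y=\mu I+U_Y^*U_Y,\qquad K_Y(x)=u(x)G_Y^{-1}u(x)^* .
\]
The function $K_Y$ decreases when points are added to $Y$.

\begin{corollary}\label{lev}
Let $Y$ consist of independent points, and let $Y'$ arise from $Y$ by deleting each point independently with probability $s\in(0,1]$. Let $b\ge1$ and $y>0$, and put
\[
\beta=\beta(s,b)=\sup_x\E\frac{K_{Y'}(x)}{K_{Y'}(x)+b}.
\]

(a) Let $Z$ be a fixed sequence of $m$ points. With probability at least $1-e^{-y}$, the matrix $U_ZG_Y^{-1}U_Z^*$ has at most $2(m\beta+y/s)$ eigenvalues larger than $b$.

(b) Let $v$ be a row of at most $p$ orthonormal functions of modulus one. Let $Z'$ consist of $m-1$ further independent points with law $dx$, and put $\psi(x)=\PP(K_{Y\cup Z'}(x)>b\mid Y)$. With probability at least $1-pe^{-y}$,
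\[
\int\psi(x)\,v(x)^*v(x)\,dx\le2\Big(\beta+\frac{py}{ms}\Big)I .
\]
\end{corollary}

\begin{proof}
For $Z=(z_1,\dots,z_m)$ and $A=U_ZG_Y^{-1}U_Z^*$ consider
\[
J(Y,Z)=U_Z(bG_Y+U_Z^*U_Z)^{-1}U_Z^*=A(A+bI)^{-1}.
\]
We have $0\le J\le I$. By the Sherman--Morrison formula, adding a point to $Y$ decreases $J$ by a nonnegative definite matrix of rank at most one, hence of trace at most one. The same formula gives $J_{ii}=\omega_i/(\omega_i+b)$, where
\[
\omega_i=u(z_i)\Big(G_Y+b^{-1}\sum_{j\ne i}u(z_j)^*u(z_j)\Big)^{-1}u(z_i)^*,
\]
and clearly
\begin{equation}\label{diag}
K_{Y\cup(Z\setminus z_i)}(z_i)\le\omega_i\le K_Y(z_i).
\end{equation}

For (a) apply Theorem~\ref{mono} to $F(Y)=\tr J(Y,Z)$. By \eqref{diag}, $\E F(Y')\le m\beta$, and each eigenvalue of $A$ above $b$ contributes at least $1/2$ to $F(Y)$.

For (b) average over $m$ independent points $z_i$ with law $dx$ and put
\[
F(Y)=\frac1p\,\E_Z\sum_{i=1}^mJ(Y,Z)_{ii}\,v(z_i)^*v(z_i).
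\]
As $v^*v\le pI$, the hypothesis of Theorem~\ref{mono} holds. By \eqref{diag} we have $\E F(Y')\le(m\beta/p)I$ and $F(Y)\ge\frac m{2p}\int\psi\,v^*v\,dx$.
\end{proof}

\section{Random Sampling near the Minimal Sample Size}\label{s4}

We return to the setting of Section~\ref{s2}.

\begin{Theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $d\ge1$, let $\Gamma\subset\mathbb Z^d$ have $D$ elements, and let $0<\eps\le1$ and $0<\delta<1$. Put
\[
L=C\eps^{-9}\ln^5(2D/\delta).
\]
If $n\ge(1+\eps)D$ and $x_1,\dots,x_n$ are independent and uniform on $\T^d$, then with probability at least $1-\delta$,
\begin{equation}\label{goal}
\sum_{t=1}^n|f(x_t)|^2\ge e^{-L}\|f\|_2^2\qquad\text{for all }f\in\cP_\Gamma .
\end{equation}
On this event the condition number of $U^*U$ is at most $nDe^L$.
\end{Theorem}

By \eqref{ls}, for fixed $\eps$ and $n=\lceil(1+\eps)D\rceil$, least squares loses only $O(\ln^5(2D/\delta))$ digits of accuracy. Together with Proposition~\ref{lower} and the trivial requirement $n\ge D$, the theorem gives the following answer to the effectivity problem.

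\begin{corollary}
Let $n(D,\kappa)$ be the least $n$ such that, for every $d$ and every $\Gamma\subset\mathbb Z^d$ of size $D$, the condition number of $U^*U$ is at most $\kappa$ with probability at least $1-1/D$. Then, as $D\to\infty$,
\[
\frac{n(D,\kappa_D)}D\longrightarrow
\begin{cases}
1&\text{if }\ln\kappa_D/\ln^5D\to\infty,\\
\infty&\text{if }\ln\kappa_D/\ln D\to0 .
\end{cases}
\]
\end{corollary}

The proof of Theorem~\ref{main} has three parts. We first replace the sample by a weight $w$ on the circle. We then show that doubling the length of a translation increases its norm in $L^2(w)$ by a controlled factor. Finally we use translations to cut the spectrum into pieces. The frequencies may be spread over an unbounded number of dyadic scales, so the last part has to pass over the scales that carry few frequencies.

\subsection{Reductions and Parameters}

It suffices to treat $d=1$. Indeed, for large integers $N$ the map $k\mapsto k\cdot(1,N,\dots,N^{d-1})$ is injective on $\Gamma$. If $x$ is uniform on $\T$, then $(x,Nx,\dots,N^{d-1}x)$ converges in law to the uniform distribution on $\T^d$, as its Fourier coefficients show. Since \eqref{goal} defines a closed subset of $(\T^d)^n$, the probability bound passes to the limit.

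We may also assume $n=\lceil(1+\eps)D\rceil$. We put $r=n-D$ and increase $\eps$ to $r/D\in[1/D,1]$. Let
\[
R=2D/\delta,\qquad h=\ln R,\qquad\mu=\exp(-R^{10}).
\]
Then $n$, $1/\eps$ and $1/\delta$ are at most $R$. After decreasing $\delta$ by an absolute factor we may assume that $h$ exceeds a large absolute constant, and we use this without further mention. The remaining parameters are
\begin{gather*}
M=\lceil10^8h/\eps^3\rceil,\qquad q=200M,\qquad Q=\exp(10^4h/\eps),\\
b=Q^{q/10},\qquad\ell=\Big\lfloor\frac{\eps^2D}{10^7qh^2}\Big\rfloor .
\end{gather*}

A \emph{segment} is the intersection of $\Gamma$ with an interval. We call $\Lambda\subset\Gamma$ \emph{small} if it is a union of at most two segments and $|\Lambda|\le3\ell$. There are at most $R^4$ small sets. Let $\Theta$ be the set of all numbers $\pm2^i$, $i\in\mathbb Z$, such that $Q^{-2}\le2^i|k-k'|\le Q^2$ for some $k,k'\in\Gamma$. Then $|\Theta|\le CD^2\ln Q\le R^4$.

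\subsection{From the Sample to a Weight}

We first estimate the quantity $\beta$ of Corollary~\ref{lev}. The use of a determinant with integer coefficients to obtain a logarithmic bound is familiar from L\"uck's approximation theorem \cite{Lu}.

\begin{lemma}\label{mahler}
Let $Y$ consist of at least $D+\lfloor r/2\rfloor$ and at most $n$ independent uniform points. For $b'>1$ and $0<s\le\eps/22$,
\[
\beta(s,b')\le\frac{8h}{\eps\ln b'}+\Big(\frac{22s}\eps\Big)^{\lfloor r/4\rfloor+1}.
\]
\end{lemma}

\begin{proof}
Let $X_m=(x_1,\dots,x_m)$ be independent and uniform, and put $\phi(m)=\E\ln\det G_{X_m}$. By the determinant lemma and translation invariance,
\[
\phi(m+1)-\phi(m)=\E\ln(1+K_{X_m}(x))\qquad\text{for every }x,
\]
and this quantity decreases in $m$. The arithmetic-geometric mean inequality gives $\phi(m)\le D\ln(m+1)$. The determinant of $U_{X_D}$ is a Laurent polynomial in the variables $e^{2\pi ix_t}$ with coefficients $\pm1$. Jensen's formula, applied to one variable at a time, shows that $\E\ln|\det U_{X_D}|\ge0$. Hence $\phi(D)\ge0$, and
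\begin{equation}\label{logK}
\E\ln(1+K_{X_m}(x))\le\frac{2Dh}{m+1-D},\qquad D\le m\le n .
\end{equation}
Put $j=\lfloor r/4\rfloor+1$. The probability that at least $j$ points of $Y$ are deleted is at most $(ens/j)^j\le(22s/\eps)^j$. Otherwise the number $m$ of remaining points satisfies $m+1-D\ge r/4$. Now use \eqref{logK} and the inequality $K/(K+b')\le\ln(1+K)/\ln b'$.
\end{proof}

For a measurable weight $w:\T\to[0,1]$ we write
\[
\|f\|_w^2=\int_\T(w+\mu)|f|^2\,dx,\qquad\text{so that}\qquad\mu\|f\|_2^2\le\|f\|_w^2\le2\|f\|_2^2 .
\]

\begin{proposition}\label{weight}
With probability at least $1-\delta$ there is a weight $w$ such that
\begin{equation}\label{W0}
\|f\|_w^2\le2\mu\|f\|_2^2+\sum_{t=1}^n|f(x_t)|^2\qquad\text{for all }f\in\cP_\Gamma,
\end{equation}
and such that the following hold.

\emph{(W1)} $\int(w+\mu)\,dx\ge R^{-5}$, and $w(x)|f(x)|^2\le R^3\|f\|_w^2$ for all $x\in\T$ and $f\in\cP_\Gamma$.

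\emph{(W2)} For each $\theta\in\Theta$, and all $y$ outside a set of measure at most $R^{-4}$, there is a subspace $W\subset\mathbb C^{31M+1}$ of dimension at most $M$ with
\[
\operatorname{dist}\big((f(y+i\theta))_{i=0}^{31M},\,W\big)\le e^M\|f\|_w\qquad\text{for all }f\in\cP_\Gamma .
\]

\emph{(W3)} The set $E=\{w<1/(2b)\}$ satisfies $\int_E|g|^2\,dx\le\|g\|_2^2/(4q)$ for all small $\Lambda$ and all $g\in\cP_\Lambda$.
\end{proposition}

\begin{proof}
\emph{Construction.} We start from $1/(1+K_Y)$ and lower it where its leverage is too large. A similar reweighting of the rows of a matrix appears in \cite{CL}. For a weight $v$ let
\[
H[v]=\mu I+\int v\,u^*u\,dx,\qquad K[v](x)=u(x)H[v]^{-1}u(x)^* .
\]
Given $Y$, put $v_0=1/(1+K_Y)$ and $v_{i+1}=\min\{v_0,R^3/K[v_i]\}$. By induction, $v_i$ decreases in $i$ and increases when points are added to $Y$. The limit $w_Y$ therefore increases with $Y$, and it satisfies $w_Y=\min\{v_0,R^3/K[w_Y]\}$. Since $\int w_YK[w_Y]\,dx\le D$, it follows that
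\begin{equation}\label{trim}
w_Y(x)\,u(x)^*u(x)\le R^3H[w_Y],\qquad\Big|\Big\{w_Y\ne\frac1{1+K_Y}\Big\}\Big|\le DR^{-3}.
\end{equation}
Let $X=(x_1,\dots,x_n)$, $w=w_X$, $H=H[w]$ and $G=G_X$. Then $\|f\|_w^2=a^*Ha$. As $u^*u\le K_XG$, we have $H\le\mu I+G$, which is \eqref{W0}.

\emph{Proof of (W1).} The second assertion is contained in \eqref{trim}. Write $u_t=u(x_t)$ and
\[
c_t=\frac1{1+K_{X\setminus x_t}(x_t)}=1-u_tG^{-1}u_t^* .
\]
Since $x_t$ is independent of $X\setminus x_t$, \eqref{trim} shows that, outside an event of probability $nDR^{-3}\le\delta/2$, we have $w_{X\setminus x_t}(x_t)=c_t$ for all $t$. We assume this from now on. By \eqref{trim} and monotonicity, $c_tu_t^*u_t\le R^3H$. Thus
\begin{equation}\label{Gt}
\widetilde G:=\mu I+\sum_tc_tu_t^*u_t\le R^5H .
\end{equation}
As $\sum_tc_t\ge n-D\ge1$, comparing diagonal entries completes (W1).

\emph{Proof of (W2).} Put $\widehat G=\mu I+\sum_tc_t^{-1}u_t^*u_t$. The block matrix
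$\left(\begin{smallmatrix}\widetilde G&G\\G&\widehat G\end{smallmatrix}\right)$
is a sum of nonnegative definite matrices, so $\widetilde G^{-1}\le G^{-1}\widehat GG^{-1}$. We also have $\mu G^{-2}\le G^{-1}$ and
\[
G_{X\setminus x_t}^{-1}=G^{-1}+c_t^{-1}G^{-1}u_t^*u_tG^{-1}.
\]
Hence $\widetilde G^{-1}\le\sum_tG_{X\setminus x_t}^{-1}$. Divide $[n]$ into at most $5/\eps$ blocks of size at most $\lceil r/2\rceil$, and let $Y_j$ be the sample without the $j$-th block. With \eqref{Gt} we obtain
\begin{equation}\label{loo}
H^{-1}\le R^6\sum_jG_{Y_j}^{-1}.
\end{equation}

Fix $y$ and $\theta$, and let $Z=(y+i\theta)_{i=0}^{31M}$. We apply Corollary~\ref{lev}(a) and Lemma~\ref{mahler} to $Y_j$, with threshold $e^M$ and $s=10^{-5}\eps^2$. With probability at least $1-R^{-12}$, the number of eigenvalues of $U_ZG_{Y_j}^{-1}U_Z^*$ above $e^M$ is at most
\[
2\Big(32M\Big(\frac{8h}{\eps M}+\frac{22s}\eps\Big)+\frac{12h}s\Big)\le\frac{\eps M}5 .
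\]
Suppose this holds for all $j$, and let $W$ be the span of all the corresponding eigenvectors. Then $\dim W\le M$. By \eqref{loo}, every unit vector $z\perp W$ satisfies
\[
z^*U_ZH^{-1}U_Z^*z\le5R^7e^M\le e^{2M},
\]
and therefore $|z^*U_Za|\le e^M\|f\|_w$. This is the required distance bound.

For each $\theta$, the set of $y$ for which an eigenvalue count fails has expected measure at most $5R^{-11}$. By Markov's inequality and a union bound over $\Theta$, (W2) holds outside a further event of probability $5R^{-3}$.

\emph{Proof of (W3).} We may assume $\ell\ge1$, so that $r\ge10^7qh^2$. Let $Y$ consist of the first $D+\lfloor r/2\rfloor$ sample points, and put $m=\lceil r/(22h)\rceil$. We apply Corollary~\ref{lev}(b) and Lemma~\ref{mahler} with $s=\eps/44$, $p=3\ell$ and $y=8h$. Outside an event of probability $R^{-3}$ we get, for all small $\Lambda$ and all $g\in\cP_\Lambda$ with $\|g\|_2=1$,
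\begin{equation}\label{psi}
\int\psi|g|^2\,dx\le\frac{16h}{\eps\ln b}+2^{1-r/4}+\frac{48\ell h}{ms}\le\frac1{16q}.
\end{equation}
The remaining sample points contain $\lceil10h\rceil$ disjoint groups $Z'$ of $m-1$ points each. If $K_X(x)>b$, then $K_{Y\cup Z'}(x)>b$ for each of these independent groups. Hence the set $\{K_X>b,\ \psi<1/2\}$ has expected measure at most $2^{-10h}\le R^{-6}$. Outside an event of probability $R^{-3}$ its measure is at most $R^{-3}$.

By \eqref{trim}, $E$ is then contained in the union of $\{\psi\ge1/2\}$ and a set of measure at most $2R^{-2}$. By \eqref{psi} the first set contributes at most $1/(8q)$ to $\int_E|g|^2$. So does the second, because $|g|^2\le3\ell$ and $q\ell\le R$. The probabilities of all excluded events add up to less than $\delta$.
\end{proof}

The rest of the proof is deterministic. We fix a weight with the properties (W1)--(W3). These properties are unchanged if $\Gamma$ is translated by an integer. By (W1), sets of small measure can be ignored:
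\begin{equation}\label{ignore}
\|f\|_w^2\le2\int_{\T\setminus F}w|f|^2\,dx+2\mu\|f\|_2^2\qquad\text{if }|F|\le R^{-4},\ f\in\cP_\Gamma .
\end{equation}

\subsection{Growth of the Translation Operators}

Let $T_\sigma f(x)=f(x+\sigma)$. Very short translations are controlled by a Bernstein inequality. It comes from the weak-type bound for the logarithmic derivative, which is also the starting point of \cite{Na}.

\begin{lemma}\label{bern}
If the frequencies of $f\in\cP_\Gamma$ lie in $[-N,N]$, then $\|f'\|_w\le R^5N\|f\|_w$. Consequently,
\[
\|T_\sigma f-f\|_w\le\big(e^{R^5N|\sigma|}-1\big)\|f\|_w .
\]
\end{lemma}

\begin{proof}
Let $f\ne0$ and $z=e^{2\pi ix}$. Factoring $f$ gives
\[
\frac{f'}{2\pi if}=k_0+\sum_j\frac z{z-\zeta_j},
\]
with $|k_0|\le N$ and at most $2N$ terms. A term equals $1-(1-z/\zeta_j)^{-1}$ if $|\zeta_j|\ge1$, and the complex conjugate of $(1-\bar\zeta_jz)^{-1}$ otherwise. So, up to a constant of modulus at most $3N$, the right-hand side is $\overline{\Phi_1}-\Phi_2$. Here the $\Phi_i$ are analytic in the unit disc, have nonnegative real part, and satisfy $0\le\Phi_i(0)\le2N$.

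For $y>0$, the bounded harmonic function $\operatorname{Re}(\Phi_i/(\Phi_i+y))$ is nonnegative, and it is at least $1/2$ where $|\Phi_i|\ge y$. The mean value property gives $|\{|\Phi_i|\ge y\}|\le4N/y$ on the circle. Therefore $|f'|\le CR^4N|f|$ outside a set of measure $R^{-4}$. Now apply \eqref{ignore} to $f'$ and use $\|f'\|_2\le2\pi N\|f\|_2$. The second claim follows from Taylor's series.
\end{proof}

For longer translations we need a version of Tur\'an's lemma for approximate recurrences.

\begin{lemma}\label{turan}
Let $\gamma\ge0$ and $\sum_{j=0}^M|\alpha_j|=1$. Suppose that the complex numbers $c_0,\dots,c_{32M}$ satisfy $|c_i|\le1$ for $i\le M$, $|c_i|\le e^\gamma$ for all $i$, and
\[
\Big|\sum_{j=0}^M\alpha_jc_{i+j}\Big|\le1\qquad\text{for }0\le i\le31M .
\]
Then $|c_{2M}|\le\exp(8M+\gamma/15)$.
\end{lemma}

\begin{proof}
Write $p(z)=\sum_j\alpha_jz^j=c\prod_j(z-\zeta_j)$, so that $|c|\prod_j(1+|\zeta_j|)\ge1$. Put $\rho_0=2e^{\gamma/(30M)}$. For every $t\ge0$,
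\[
\frac1{\rho_0}\int_{\rho_0}^{2\rho_0}\ln|\rho-t|\,d\rho\ge\ln\frac{1+t}{28}.
\]
Indeed, the left-hand side is always at least $\ln(\rho_0/(2e))$, which suffices for $t\le4\rho_0$, while $|\rho-t|\ge t/2$ for $t>4\rho_0$. Summing over $t=|\zeta_j|$, we find $\rho\in[\rho_0,2\rho_0]$ such that $|p|\ge28^{-M}$ on the circle $|z|=\rho$.

Expand $z^{2M}/p(z)=\sum_{i\in\mathbb Z}b_iz^i$ on this circle. Then $|b_i|\le28^M\rho^{2M-i}$. Put
\[
B(z)=\sum_{i=0}^{31M}b_iz^i,\qquad S=2\cdot28^M\rho^{2M}.
\]
The moduli of the coefficients of $B$ have sum at most $S$. In the polynomial $z^{2M}-pB$, the coefficients of degree $M,\dots,31M$ vanish. The moduli of those of lower degree have sum at most $S$. Those of higher degree involve only the $b_i$ with $i>30M$, so their moduli have sum at most $S\rho^{-30M}\le Se^{-\gamma}$.

Apply the linear functional $z^i\mapsto c_i$ to the identity $z^{2M}=pB+(z^{2M}-pB)$. This gives $|c_{2M}|\le3S\le6\cdot448^Me^{\gamma/15}$, and the claim follows.
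\end{proof}

Given a non-empty segment $\Gamma'$, define
\[
\nu(\tau)=\ln\sup\big\{\|T_\sigma f\|_w:\ |\sigma|\le\tau,\ f\in\cP_{\Gamma'},\ \|f\|_w=1\big\}.
\]
This function is nondecreasing, and $0\le\nu\le\frac12\ln(2/\mu)\le R^{10}$.

The next proposition is the central step. The idea of obtaining a recurrence from several small translates, and then spreading smallness by Tur\'an's lemma, comes from \cite{Na,NNS}. In our setting the recurrence is supplied by (W2) and varies from point to point.

\begin{proposition}\label{double}
Let $\tau>0$, and suppose that $\pm2^i\tau/M\in\Theta$ for all integers $0\le i\le40h$. Then $\nu(2\tau)\le\nu(\tau)+16M$.
\end{proposition}

\begin{proof}
Let $\theta=\tau/M$, let $\tau<\sigma\le2\tau$, and let $f\in\cP_{\Gamma'}$ with $\|f\|_w=1$. Take $x$ such that $y=x+\sigma-2\tau$ is not exceptional in (W2), and put
\[
c_i=w(x)^{1/2}f(y+i\theta),\qquad0\le i\le32M .
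\]
The number $y+i\theta-x$ lies in $[-\tau,\tau]$ for $i\le M$, and in $[-\tau,32\tau]$ for all $i$. By (W1), applied at $x$ to translates of $f$,
\[
|c_i|\le e^{M+\nu(\tau)}\quad(i\le M),\qquad|c_i|\le e^{M+\nu(32\tau)}\quad(i\le32M).
\]
By (W2), applied to $T_{j\theta}f$ for $0\le j\le M$, each of the $M+1$ vectors $(c_{i+j})_{i=0}^{31M}$ is within distance $e^{M+\nu(\tau)}$ of $W$. Their orthogonal projections onto $W$ are linearly dependent. Hence there are $\alpha_j$ with $\sum_j|\alpha_j|=1$ and
\[
\Big|\sum_j\alpha_jc_{i+j}\Big|\le e^{M+\nu(\tau)},\qquad0\le i\le31M .
\]
Lemma~\ref{turan} with $\gamma=\nu(32\tau)-\nu(\tau)$ now yields
\[
w(x)^{1/2}|f(x+\sigma)|=|c_{2M}|\le\exp\big(9M+\nu(\tau)+\gamma/15\big).
\]
The exceptional $x$ are handled by \eqref{ignore}, and negative $\sigma$ by using $-\theta$. We conclude that
\[
\nu(2\tau)-\nu(\tau)\le10M+\tfrac1{15}\big(\nu(32\tau)-\nu(\tau)\big).
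\]

The same holds with $2^i\tau$ in place of $\tau$ for $0\le i\le40h$. For these $i$, the increments $\Delta_i=\nu(2^{i+1}\tau)-\nu(2^i\tau)$ therefore satisfy
\[
\Delta_i\le10M+\tfrac13\max_{i\le j\le i+4}\Delta_j .
\]
Using this $\lceil10h\rceil$ times gives $\Delta_0\le15M+3^{-10h}R^{10}\le16M$.
\end{proof}

\subsection{Splitting the Spectrum}

For an interval $I$, let $f_I$ be the part of $f$ with frequencies in $I$.

\begin{lemma}\label{cut}
Let $I$ be a bounded interval whose endpoints have distance at least $\eta>0$ from $\Gamma'$. If $\tau\ge2R^{10}/\eta$, then
\[
\|f_I\|_w\le4|I|\tau e^{\nu(\tau)}\|f\|_w\qquad\text{for all }f\in\cP_{\Gamma'} .
\]
\end{lemma}

\begin{proof}
Let $j=\lceil R^{10}\rceil$. Convolve the indicator function of $I$ with $j$ copies of the uniform distribution on $[-\eta/j,\eta/j]$. The result agrees with the indicator function on $\Gamma'$. Its Fourier transform $\chi$ satisfies
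\[
f_I=\int_{\mathbb R}\chi(\sigma)\,T_\sigma f\,d\sigma,\qquad|\chi(\sigma)|\le|I|\min\Big\{1,\Big(\frac\tau{2\pi|\sigma|}\Big)^j\Big\}.
\]
The range $|\sigma|\le\tau$ contributes at most $2|I|\tau e^{\nu(\tau)}\|f\|_w$. Since $\nu\le j$, the remaining range contributes at most $2|I|\tau(e/2\pi)^j\|f\|_w$.
\end{proof}

We could now start at the scale of the largest frequency and apply Proposition~\ref{double} repeatedly, but the number of doublings would depend on the diameter of $\Gamma$. Property (W3) allows us to disregard the $\ell$ outermost frequencies at each end, however far out they lie.

\begin{proposition}\label{split}
Put $A=Q^{44M}$. Every segment $\Gamma'$ with $|\Gamma'|\ge2\ell+2$ is the disjoint union of a small set and two segments of size at most $|\Gamma'|-\ell-1$, such that the three corresponding projections on $\cP_{\Gamma'}$ have norm at most $A$ with respect to $\|\cdot\|_w$.
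\end{proposition}

\begin{proof}
Translate $\Gamma$ so that the $(\ell+1)$-st smallest element of $\Gamma'$ is $0$, and let $N\ge1$ be its $(\ell+1)$-st largest element. Choose points $\xi_1\in(-N,0)$, $\xi_2\in(0,N)$ and $\xi_3\in(N,2N)$ at distance at least $N/(2R)$ from $\Gamma'$. The three sets are
\[
\Gamma'\cap[\xi_1,\xi_2],\qquad\Gamma'\cap[\xi_2,\xi_3],\qquad\Lambda=\Gamma'\setminus[\xi_1,\xi_3].
\]
They have the required sizes. Choose $\tau_0$ and $\tau_1$ of the form $M2^i$, $i\in\mathbb Z$, with
\[
\frac1{2R^5QN}<\tau_0\le\frac1{R^5QN},\qquad\frac{R^{12}}N\le\tau_1<\frac{2R^{12}}N,
\]
and put $V=e^{\nu(\tau_1)}$. By Lemma~\ref{cut}, the projection onto each interval $[\xi_i,\xi_j]$ has norm at most $R^{13}V$. It is therefore enough to show that $V\le2Q^{43M}$.

\emph{Step 1: distant frequencies.} Let $f\in\cP_{\Gamma'}$ with $\|f\|_w=1$. Write $f=f_0+f_1$, where $f_0=f_{[\xi_1,\xi_3]}$ and $f_1\in\cP_\Lambda$. Let $k\in\Gamma'$ with $|k|>QN$, so that $k\in\Lambda$. Put
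\[
\theta=\frac1{2k},\qquad\nabla=\frac{\mathrm{Id}-T_\theta}2,\qquad E^+=\bigcup_{j=0}^q(E-j\theta).
\]
The operator $\nabla$ fixes $e^{2\pi ikx}$. The frequencies of $f_0$ lie in $[-2N,2N]$, so Lemma~\ref{bern} gives
\[
\|\nabla^qf_0\|_w\le Q^{-q/2}R^{13}V .
\]
The function $\nabla^qf$ is a combination of the $T_{j\theta}f$, $0\le j\le q$, and the moduli of the coefficients have sum one. Since $w\ge1/(2b)$ off $E$, we obtain
\[
\|\nabla^qf_1\|_{L^2(\T\setminus E^+)}=\|\nabla^qf-\nabla^qf_0\|_{L^2(\T\setminus E^+)}\le\sqrt{2b}\,\big(1+Q^{-q/2}R^{13}V\big).
\]
By (W3), applied to $q+1$ translates of $\nabla^qf_1\in\cP_\Lambda$, the set $E^+$ carries at most half of $\|\nabla^qf_1\|_2^2$. Hence
\begin{equation}\label{far}
|a_k|\le\|\nabla^qf_1\|_2\le2\sqrt b\,\big(1+Q^{-q/2}R^{13}V\big).
\end{equation}

\emph{Step 2: short translations.} Let $g$ be the part of $f$ with frequencies $|k|>QN$. Every translate of $g$ has $\|\cdot\|_w$-norm at most $\sqrt{2D}$ times the right-hand side of \eqref{far}. For $|\sigma|\le\tau_0$, Lemma~\ref{bern} gives $\|T_\sigma(f-g)\|_w\le e\|f-g\|_w$. Taking the supremum over $f$ and $\sigma$, we find
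\begin{equation}\label{start}
e^{\nu(\tau_0)}\le R^{14}\sqrt b\,\big(1+Q^{-q/2}V\big).
\end{equation}

\emph{Step 3: closing the estimate.} We pass from $\tau_0$ to $\tau_1$ in at most $\log_2(4R^{17}Q)\le2\ln Q$ doublings. The number $N$ is a difference of two elements of $\Gamma$, and all step sizes required in Proposition~\ref{double} lie between $Q^{-2}/N$ and $Q^2/N$ in modulus. So they belong to $\Theta$, and $V\le Q^{32M}e^{\nu(\tau_0)}$. Since $\sqrt b=Q^{10M}$ and $q=200M$, \eqref{start} yields
\[
V\le Q^{43M}\big(1+Q^{-100M}V\big)\le Q^{43M}+V/2 .
\]
As $V$ is finite, $V\le2Q^{43M}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

If $\Lambda$ is small and $g\in\cP_\Lambda$, then (W3) gives
\[
\|g\|_2^2\le2\int_{\T\setminus E}|g|^2\,dx\le4b\|g\|_w^2\le A^2\|g\|_w^2 .
\]
By (W1), the bound $\|g\|_2\le A\|g\|_w$ also holds if $g$ has a single frequency. Together these cover all segments with at most $2\ell+1$ elements, including the case $\ell=0$. Proposition~\ref{split} and induction on $|\Gamma'|$ now show that, for every segment $\Gamma'$ and every $f\in\cP_{\Gamma'}$,
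\[
\max_k|a_k|\le A^{1+|\Gamma'|/(\ell+1)}\|f\|_w .
\]
Our choice of parameters gives
\[
\ln A\le C\eps^{-4}h^2,\qquad\frac D{\ell+1}\le10^7\eps^{-2}qh^2\le C\eps^{-5}h^3 .
\]
Taking $\Gamma'=\Gamma$, we obtain $\|f\|_2^2\le e^{L_0}\|f\|_w^2$ for all $f\in\cP_\Gamma$, where $L_0=C\eps^{-9}h^5$. Since $L_0\le Ch^5R^9$ and $\mu=\exp(-R^{10})$, we have $2\mu e^{L_0}\le1/2$. Hence \eqref{W0} implies
\[
\|f\|_2^2\le2e^{L_0}\sum_{t=1}^n|f(x_t)|^2 ,
\]
which proves the theorem.\qed

\begin{remark}
Suppose that $d=1$ and $\Gamma\subset[-N,N]$ with $1\le N\le e^R$. Then no splitting is needed. In Proposition~\ref{weight} take for $\Theta$ the numbers $\pm2^i$ with $(2R^5NM)^{-1}\le2^i\le R^{30}$; only the bound $|\Theta|\le R^4$ was used there. Lemma~\ref{bern} and Proposition~\ref{double} give $\nu(1)\le CM(h+\ln N)$. The identity
\[
a_ke^{2\pi ikx}=\int_0^1e^{-2\pi ik\sigma}\,T_\sigma f(x)\,d\sigma
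\]
and (W1) then show that \eqref{goal} holds with $L=C\eps^{-3}h(h+\ln N)$. Thus the exponent $5$ improves to $2$ for univariate spectra whose diameter is polynomial in $D$. We expect the exponent $1$ of Proposition~\ref{lower} to be the correct worst-case exponent, but our argument does not reach it.
\end{remark}

\end{document}
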